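# On Entrywise Imputation in the Multivariate Singular Spectrum Analysis Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Alomar and Shah analyzed multivariate singular spectrum analysis (mSSA) for $N$ time series of length $T$, driven by $R$ factors of approximate Hankel rank $G$ and observed at rate $\rho$. Assuming balanced singular values, they bounded the imputation error, averaged over all entries, by order $1/\sqrt{NT}$. We work in the same model with no condition on singular values, and we bound the error of each entry separately.

Let $\ell$ and $\tau$ be the spatial and temporal leverage scores of an entry in the bulk of the record, and let $\kappa\asymp (RG)^2/T$ be at most a constant. For exact Hankel rank, we prove that the minimax squared error at that entry is
$$\min\Big\{1,\ \frac{\kappa}{\rho},\ \frac{\tau+\ell\kappa+\ell\sqrt{N\tau\kappa}}{\rho}\Big\}$$
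up to logarithmic factors. One estimator attains this rate without knowing $\ell$ or $\tau$, and it tolerates approximate Hankel rank and unknown time-varying noise variances. For an incoherent panel with boundedly many factors, the rate is $\rho^{-1}(1/T+G^2/(NT))$, and we attain it in polynomial time.

## 1 Introduction

Imputed values are often used one at a time: a particular sensor failed at a particular hour. A bound on the average error over a panel does not certify any one of them. We ask how accurately a prescribed entry can be recovered, and how much the other series help.

**Setup.** There are $N\ge2$ latent series $f_1,\dots,f_N$. For $n\in[N]$ and $t\in[T]$, the value $X_n(t)=f_n(t)+\eta_n(t)$ is revealed with probability $\rho$. The noise variables are independent and centered, and their variances may depend on $(n,t)$. The latent series follow the spatio-temporal factor model of [1], recalled in Section 2.

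**Goal.** We seek the smallest possible value of $\mathbb E(\hat f_n(t)-f_n(t))^2$ for each given $(n,t)$.

### 1.1 Multivariate Singular Spectrum Analysis

The variant of mSSA in [1] cuts each series into segments, collects the segments in a stacked Page matrix, and truncates its singular value decomposition. Its main guarantee, Theorem 4.1 of [1], assumes that the nonzero singular values of the underlying low-rank matrix have the same order and that their number is known. For fixed model parameters, and up to a logarithm, it gives
$$\frac1{NT}\sum_{n,t}\mathbb E(\hat f_n(t)-f_n(t))^2=O\Big(\rho^{-O(1)}\big((NT)^{-1/2}+\epsilon^2\big)\Big),$$
where $\epsilon$ is the Hankel approximation error. The latest version of [1] states the rate as $1/\sqrt{\min(N,T)T}$.

### 1.2 Our Contributions

**An Entrywise Bound Without Spectral Assumptions.** Theorem 4.1 bounds the error of every entry outside two short boundary segments. It needs no balance or lower bound for singular values and no separation of frequencies. It applies even when each series has far fewer than $G$ observations.

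**A Matching Lower Bound.** Theorem 4.3 shows that the joint dependence on $N$, $T$, $RG$, $\rho$ and the two leverage scores is optimal up to logarithms when $(RG)^2\le T$.

**A Polynomial-Time Algorithm.** Theorem 4.2 analyzes a spectral algorithm, which is optimal up to logarithms for bounded $R$ and $\tau\asymp 1/T$. For fixed $R$ and $G$, averaging its guarantee gives error $1/(\rho T)+\epsilon^2$ up to logarithms. So the bound of [1] also improves in its original metric.

Table 1: Squared error for bounded $R$, constant $\rho$, $\epsilon=0$, $G^2\le T$ and incoherent panels, ignoring logarithms. Entrywise rates refer to the bulk of the record.

| Method | Loss | Rate | Singular value condition | Missing data |
|---|---|---|---|---|
| mSSA [1] | average | $\mathrm{poly}(G)/\sqrt{\min(N,T)T}$ | yes | yes |
| Filtering each series [12] | average | $G/T$ | no | no |
| Filtering each series [10] | entrywise | $G^3/T$ | no | no |
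| Matrix completion [7] | entrywise | $1/N+1/T$ | yes | yes |
| This work, upper and lower bound | entrywise | $1/T+G^2/(NT)$ | no | yes |

### 1.3 Literature Review

**mSSA.** Later versions of [1] add a tensor variant, and [2] allows autoregressive noise. Their mSSA guarantees retain a balanced-spectrum assumption. We know of no earlier entrywise minimax result for this model.

**Shift-Invariant Signals.** A line of work begun by Nemirovski treats one fully observed series obeying an unknown linear recurrence. Pointwise bounds appear in [10], and Ostrovskii [12] nearly attains the minimax average error. Our Proposition 2.1 uses his Christoffel-function filter, together with the autoconvolution device described in [10, 12]. Tapering to concentrate a spectrum without a frequency gap is familiar from [6].

**Entrywise Matrix Estimation.** With strong factors and no temporal structure, the entrywise variance is proportional to $(\tau+\ell)/\rho$ [7]. Zhu [15] shows that with weak factors a small average error need not give entrywise consistency.

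**Sparse Functionals and Sparse PCA.** The quadratic cost in the sparsity of estimating the sum of a sparse vector is established in [8]. The closest multivariate work is by Collier and Dalalyan [9]. They estimate the sum of the columns of a column-sparse Gaussian matrix in Euclidean norm, without a rank constraint. Simultaneously sparse and low-rank denoising under global losses is studied in [14].

Our spectral algorithm adapts diagonal thresholding [11] and its second-stage refinement [5]. Our minimum-norm program is in the spirit of errors-in-variables selectors [3]. The clipping step is Lepski's device, as used in [9]. The concentration argument follows Rudelson and Vershynin [13].

## 2 Spatio-Temporal Factor Model

### 2.1 Model

The following assumptions come from [1].

**Property 2.1.** We have $f_n(t)=\sum_{r=1}^RU_{nr}W_r(t)$, with $|U_{nr}|\le\Gamma_1$ and $|W_r(t)|\le\Gamma_2$.

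**Property 2.2.** For each $r$, the matrix $(W_r(i+j-1))_{i,j\in[T]}$ is within $\epsilon$, entrywise, of a matrix of rank at most $G$.

**Property 2.3.** The noise variables and the Bernoulli($\rho$) observation indicators are all independent. Moreover, $\mathbb E\eta_n(t)=0$ and $\mathbb E\exp(\eta_n(t)^2/\gamma^2)\le2$.

Fix $\Gamma$ with $\Gamma^2\ge\gamma^2+\max_{n,t}f_n(t)^2$, and put
$$k=RG,\quad v=\frac{\Gamma^2}{\rho},\quad \delta=R\Gamma_1\epsilon+\frac{\Gamma}{NT},\quad q=\lceil20\log_2(NT)\rceil,\quad K=700kq^2 .$$
Throughout, $C$ and $c$ are positive absolute constants, and $a\lesssim b$ means $a\le Cq^Cb$. Unmarked norms are Euclidean or operator norms.

### 2.2 Leverage Scores

For $t\in[T]$, let $m=m_t=\lfloor\min(t-1,T-t)/4\rfloor$. We call $t$ *interior* if $m\ge\max(K^{3/2},1/\rho)$, and in that case we put $\kappa=k^2/m$.

**Definition 2.1.** The spatial and temporal leverage scores are
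$$\ell_n=\min\Big\{\|w\|^2:\ \sum_{i}w_if_i(s)=f_n(s)\text{ for all }s\in[T]\Big\},$$
$$\tau_t=\min\Big\{\|a\|^2:\ \sum_{|s|\le m}a_sf_i(t+s)=f_i(t)\text{ for all }i\in[N]\Big\}.$$

**Interpretation.** The score $\ell_n$ is the $n$-th diagonal entry of the projector onto the column space of the $N\times T$ latent matrix, so $\sum_n\ell_n\le R$. The score $\tau_t$ is the corresponding quantity for the row space of the window around $t$. An incoherent panel has $\ell_n=O(R/N)$ and $\tau_t=O(R/m)$. Our upper bounds assume nothing about either score.

### 2.3 The Tapered Fourier Matrix is (Approximately) Column-Sparse

Fix an interior $t$. Put $M=8m+1$ and $L=\lfloor m/q\rfloor$, and identify $\mathbb Z_M$ with $\{-4m,\dots,4m\}$. Let $g$ be the indicator of $\{-2m,\dots,2m\}$ convolved $q$ times with the uniform distribution on $\{-L,\dots,L\}$. Then $0\le g\le1$, $g=1$ on $[-m,m]$, and $g=0$ outside $[-3m,3m]$.

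For a series $x$, define the row vector $\mathcal Tx$ by
$$(\mathcal Tx)_j=\frac1{\sqrt{vM}}\sum_{|s|\le4m}g(s)\,x(t+s)\exp(-2\pi\mathrm ijs/M),\qquad j\in\mathbb Z_M.$$
With $\mathbf e=M^{-1/2}(1,\dots,1)^{\top}$, we have $(\mathcal Tx)\mathbf e=x(t)/\sqrt v$. A subscript $J\subset\mathbb Z_M$ sets all coordinates or columns outside $J$ to zero. Finally, put
$$\lambda=K/M,\qquad \xi=2q\delta\sqrt{M/v}.$$

**Proposition 2.1.** Let Properties 2.1 and 2.2 hold. There is a set $S\subset\mathbb Z_M$ of size $K$ such that, for every $i\in[N]$,
$$\|(\mathcal Tf_i)_{S^c}\|\le\xi,\qquad |(\mathcal Tf_i)_{S^c}\,\mathbf e|\le2\sqrt\lambda\,\xi .$$

The proof is in Appendix A.

## 3 Algorithms

**Some Necessary Notation.** For a matrix $B$ with $M$ columns and a Hermitian $M\times M$ matrix $E$, let
$$\|B\|_{(d)}=\max_{|J|\le d}\|B_J\|,\qquad \|E\|_{[d]}=\max_{|J|\le d}\|E_{JJ}\|.$$
Here $E_{JJ}$ is $E$ with all entries outside $J\times J$ set to zero. The map $H_K$ keeps the $K$ coordinates of largest modulus and sets the rest to zero. For a sufficiently large absolute constant $C_*$, define
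$$\alpha=C_*q^8,\quad \nu^2=\alpha(K+N\xi^2),\quad \Delta=\alpha\sqrt{NK}+\nu^2,\quad \mu=4\alpha K(\sqrt N+N\xi^2).$$
These satisfy $\nu^2\le\Delta\le\mu/2$.

Both algorithms take $k,\delta,\Gamma,\rho$ as inputs. They return $0$ at non-interior times.

### 3.1 Steps Common to Both Algorithms

Fix the target $(n,t)$. We call the other $N-1$ series *donors*.

1. **(Transform)** Set $Y_i(s)=X_i(s)/\rho$ if that entry is observed, and $Y_i(s)=0$ otherwise. Let $y=\mathcal TY_n$, and let $D$ have rows $\mathcal TY_i$ for $i\ne n$.
2. **(Remove the Noise Covariance)** For each $d\in\mathbb Z_M$, consider the $M$ numbers $(D^*D)_{j,j+d}$. Let $\hat c(d)$ be their mean after deleting the $2K$ largest and $2K$ smallest, treating real and imaginary parts separately. Form the Hermitian matrices $\hat\Lambda=(\hat c(j'-j))_{j,j'}$ and $\hat\Sigma=D^*D-\hat\Lambda$.
3. **(Raw Estimate)** Compute a number $\hat\vartheta$ as in Section 3.2 or Section 3.3.
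4. **(Output)** Project $\operatorname{Re}\hat\vartheta$ onto the interval with center $\operatorname{Re}(H_K(y)\mathbf e)$ and radius $\sqrt{\alpha\lambda(K+\xi^2)}$. Multiply by $\sqrt v$ and project onto $[-\Gamma,\Gamma]$. The result is $\hat f_n(t)$.

### 3.2 Minimum-Norm Algorithm

Minimize $\|a\|$ over sets $J$ of size $K$, matrices $B'\in\mathbb C^{k\times M}$ and vectors $a$ supported on $J$, subject to
$$\|\hat\Sigma-B'^*B'\|_{[2K]}\le\Delta,\qquad \|B'_{J^c}\|_{(K)}\le\nu,\qquad \|B'(a-\mathbf e_J)\|\le3\sqrt\lambda\,\nu. \tag{1}$$
Let $\hat a$ be a minimizer, chosen as a measurable function of the donors. Take $\hat a=0$ if (1) is infeasible. Set $\hat\vartheta=y\hat a$.

### 3.3 Spectral Algorithm

Let $J$ index the $K$ largest diagonal entries of $D^*D$. Let $\Pi$ be the spectral projector of $\hat\Sigma_{JJ}$ for eigenvalues at least $\mu$. Let $P$ be the pseudoinverse of $\Pi\hat\Sigma_{JJ}$. Set
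$$\hat\vartheta=H_K(yP\hat\Sigma)\,\mathbf e .$$
This algorithm runs in time polynomial in $N$ and $T$. We make no such claim for (1).

## 4 Theoretical Results

### 4.1 Error Metrics

We write $\mathrm{Err}(n,t)=\mathbb E(\hat f_n(t)-f_n(t))^2$. The imputation metric of [1] is $\mathrm{MSE}=(NT)^{-1}\sum_{n,t}\mathrm{Err}(n,t)$.

### 4.2 Entrywise Imputation: Finite Sample Analysis

**Theorem 4.1 (Minimum-Norm Algorithm).** Let Properties 2.1–2.3 hold. For every $n$ and every interior $t$,
$$\mathrm{Err}(n,t)\le v\tau_t+Cq^C\Big[v\ell_n\big(\kappa+\sqrt{N\tau_t\kappa}\big)+(1+N\ell_n)k\delta^2\Big].$$
In this bound, $\tau_t$ may be replaced by $\min(\tau_t,\lambda)$. Also, $\mathrm{Err}(n,t)\lesssim v\kappa+k\delta^2$.

**Theorem 4.2 (Spectral Algorithm).** Let Properties 2.1–2.3 hold. Put $\bar\ell_n=\ell_n+1/N$ and $\bar\tau_t=\tau_t+R/m$. For every $n$ and every interior $t$,
$$\mathrm{Err}(n,t)\lesssim v\Big[\bar\tau_t+\bar\ell_n\kappa+\bar\ell_n\bar\tau_tk\sqrt N\Big]+(N\bar\ell_n)(m\bar\tau_t)\,k\delta^2 .$$
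Also, $\mathrm{Err}(n,t)\lesssim v\kappa+k\delta^2$.

**Corollary 4.1.** Let Properties 2.1–2.3 hold.

(i) With probability at least $1-(NT)^{-10}$, the bounds of Theorems 4.1 and 4.2 hold for the realized squared errors, up to a factor $Cq^C$. They hold simultaneously for all $n$ and all interior $t$ with $\rho m_t\ge k$.

(ii) The spectral algorithm satisfies
$$\mathrm{MSE}\lesssim\frac{\Gamma^2}{\rho T}\Big(R+\frac{R^2k}{\sqrt N}+\frac{Rk^2}{N}\Big)+\frac{\Gamma^2k^{3/2}}T+R^2k\delta^2 .$$

**Interpretation.** The term $v\tau_t$ is the variance bound for regressing series $n$ on the true factors over the window. Theorem 4.1 recovers it with constant one. The term $v\kappa$ is the cost of unknown frequencies for a single series, and pooling multiplies it by $\ell_n$. The square-root term arises when the donors' loadings are too weak to be identified individually.

Some boundary exclusion is unavoidable. A spike at time $t\le G$ has Hankel rank at most $G$, and it is invisible when that time is unobserved.

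**Technical Innovations.** Neither proof recovers the full factor space, which may be impossible without a spectral assumption. The proof of Theorem 4.1 instead compares two approximate factorizations of $\hat\Sigma$ along the difference of two short weight vectors. This produces the factor $\sqrt{\tau_t}$. Unknown variances are handled by the fact that the noise covariance is circulant in frequency, while the sparse part of the signal affects few entries of each diagonal.

### 4.3 Entrywise Imputation: Lower Bound

Take standard Gaussian noise, $\epsilon=0$ and $\Gamma_1=\Gamma_2=1$. Fix $(n,t)$. Let $\mathcal C(\ell,\tau)$ consist of the panels satisfying Properties 2.1 and 2.2 with $\max|f|\le1$, $\ell_n\le\ell$ and $\tau_t\le\tau$. On this class we may take $\Gamma=2$.

**Theorem 4.3 (Lower Bound).** Suppose that $G\ge2$, $k^2\le T$ and $m\ge T/16$. For all $\rho\in(0,1]$, $\ell\in[1/N,1]$ and $\tau\in[1/m,k/m]$,
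$$\inf_{\hat f}\sup_{\mathcal C(\ell,\tau)}\mathrm{Err}(n,t)\ge c\min\Big\{1,\ \frac\kappa\rho,\ \frac{\tau+\ell\kappa+\ell\sqrt{N\tau\kappa}}\rho\Big\}. \tag{2}$$

**Corollary 4.2 (Minimax Rate).** If in addition $m\ge K^{3/2}$, then (2) is sharp up to a factor $Cq^C$. For $\tau\ge R/m$, the spectral algorithm loses at most a further factor $\sqrt{m\tau}$.

**Interpretation.** Larger values of $\tau$ give no new regime, because Theorem 4.1 truncates $\tau_t$ at $\lambda\lesssim k/m$. For $\ell=R/N$ and $\tau=R/m$, the last expression in (2) has order
$$\frac R{\rho T}\Big(1+k\sqrt{\frac RN}+\frac{k^2}N\Big).$$
The known-factor rate is therefore reached when $N$ is of order $Rk^2$. The middle term dominates when $k^2/R\ll N\ll Rk^2$.

## 5 Conclusion

We replaced the average imputation guarantee of [1] by an entrywise guarantee, removed its spectral assumption, and proved a matching lower bound. The estimators differ from Page-matrix truncation, and we have not optimized their logarithmic factors.

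The optimality statement concerns exact Hankel rank and noise comparable to the bound on the signal. We do not claim that the coefficient of $\delta^2$ is optimal, or that Corollary 4.1(ii) is optimal in $R$ and $G$. We leave open whether the factor $\sqrt{m\tau}$ can be removed in polynomial time. Out-of-sample forecasting is not treated here.

## Overview of Appendix

Appendix A proves the representation result. Appendices B and C control the noise and the matrix $\hat\Sigma$. Appendix D proves the upper bounds, and Appendix E proves the lower bound.

## A Proofs: The Tapered Fourier Matrix is Approximately Column-Sparse

*Proof of Proposition 2.1.* Since $m\ge q$, we have $M/L\le18q$.

**Step 1: A common filter.** Restrict the $R$ low-rank matrices of Property 2.2 to their first $L$ rows, and add their column spaces. The resulting subspace of $\mathbb R^L$ has dimension at most $k$. Every segment $(f_i(j),\dots,f_i(j+L-1))$ with $j\in[T]$ lies within $\delta$ of it in the supremum norm.

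Let $\Omega$ be the orthogonal projector onto this subspace, indexed by $0,\dots,L-1$. Following [12], put
$$\phi_s=\frac1L\sum_{a-b=s}\Omega_{ab}.$$
The filter $\phi$ is supported on $|s|<L$. Its Fourier series is $\hat\phi(\omega)=L^{-1}\|\Omega(\exp(\mathrm i\omega a))_a\|^2$, which lies in $[0,1]$. The mean of $\hat\phi$ over the frequencies $2\pi j/M$ is $\phi_0\le k/L$.

Fix $i$, and regard $x(s)=f_i(t+s)$ as a function on $\mathbb Z_M$. Let $r_j$ be the approximation error of the segment of $x$ starting at $j$, so that $\|r_j\|_\infty\le\delta$. For $|s|\le4m-L+1$,
$$d(s):=x(s)-(\phi*x)(s)=\frac1L\sum_{a=0}^{L-1}\big((I-\Omega)r_{s-a}\big)_a .$$
Set $d=0$ elsewhere. Jensen's inequality gives $\|d\|^2\le L^{-1}\sum_j\|r_j\|^2\le M\delta^2$. Since $|(\Omega r_j)_a|\le\sqrt{L\Omega_{aa}}\,\delta$, we also have $|d(0)|\le2\sqrt k\,\delta$.

**Step 2: Autoconvolution.** Put $\psi=\phi^{*q}$. Because $q(L-1)\le m$, on $|s|\le3m$ we have
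$$x-\psi*x=\sum_{p=0}^{q-1}\phi^{*p}*d.$$
Convolution by $\phi$ is a contraction, and $\|\phi^{*p}\|^2\le k/L$ for $p\ge1$. Hence
$$\|g\cdot(x-\psi*x)\|\le q\sqrt M\delta,\qquad |x(0)-(\psi*x)(0)|\le\big(2+q\sqrt{18q}\big)\sqrt k\,\delta. \tag{3}$$

**Step 3: The support.** Let
$$S_0=\{j:\hat\phi(2\pi j/M)\ge1/2\},\qquad S_1=\{j:|j|\le M/(2L)\}.$$
Then $|S_0|\le36qk$ and $|S_1|\le19q$. Choose $S\supset S_0+S_1$ of size $K$. This set does not depend on $i$.

Write $\psi*x=x_1+x_2$, with spectra inside and outside $S_0$ respectively. Then $\|x_1\|\le\Gamma\sqrt M$ and $\|x_2\|\le2^{-q}\Gamma\sqrt M$.

Split $g=g_1+g_2$ in the same way using $S_1$. Outside $S_1$, the Fourier series of the uniform distribution on $\{-L,\dots,L\}$ has modulus at most $M/(4L|j|)\le1/2$. Thus $\|g_2\|_\infty\le\|g_2\|\le2^{-q}\sqrt M$, and
$$\|g\cdot(\psi*x)-g_1x_1\|=\|gx_2+g_2x_1\|\le2^{1-q}M\Gamma\le\delta .$$

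Together with (3), this shows that $r=gx-g_1x_1$ satisfies $\|r\|\le\sqrt v\,\xi$ and $|r(0)|\le\sqrt{v\lambda}\,\xi$. Let $\tilde r$ be the unitary Fourier transform of $r/\sqrt v$. The spectrum of $g_1x_1$ lies in $S$, so $(\mathcal Tf_i)_{S^c}=\tilde r_{S^c}$. This proves the first claim. For the second,
$$|\tilde r_{S^c}\mathbf e|\le|\tilde r\mathbf e|+|\tilde r_S\mathbf e|\le2\sqrt\lambda\,\xi. \qquad\square$$

## B Concentration Inequalities Lemmas

Fix $n$ and an interior $t$. Write $D=\Theta+Z$ and $y=\theta+z$, where $\Theta=\mathbb ED$ and $\theta=\mathbb Ey$. The rows $Z_i$ and $z$ are independent and centered.

Since $\operatorname{Var}Y_i(s)\le v$, every deterministic $a$ satisfies
$$\mathbb E|Z_ia|^2\le\|a\|^2,\qquad \mathbb E|za|^2\le\|a\|^2. \tag{4}$$
Independence over time implies that $\Lambda=\mathbb EZ^*Z$ is circulant.

### B.1 Classic Results

We use symmetrization, Hoeffding's inequality, and the following facts [4].

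- **Bernstein's inequality.** Let $\zeta_i$ be independent and centered, with $\mathbb E|\zeta_i|^p\le C^pp!\,b^{p-2}$ for all integers $p\ge2$. Then $\|\sum c_i\zeta_i\|_{L_p}\le C'(\sqrt p\|c\|+pb\|c\|_\infty)$.
- **Convex concentration.** A convex $\sigma$-Lipschitz function of independent signs is $C\sigma$-sub-Gaussian about its mean.
- **Maxima.** The maximum modulus of $\mathcal N$ centered $\sigma$-sub-Gaussian variables has $L_q$ norm at most $C\sigma\sqrt{q+\log\mathcal N}$.

The variables $(Y_i(s)-f_i(s))/\sqrt v$ satisfy Bernstein's condition with $b=\rho^{-1/2}$. Therefore, for deterministic $w$ and $a$,
$$\|w^*Za\|_{L_p}\le Cp\|w\|\big(\|a\|+\|a\|_1/\sqrt{\rho M}\big). \tag{5}$$
The same bound holds for $za$, with $\|w\|$ replaced by $1$. Recall that $\rho M\ge1$.

### B.2 Uniform Bounds Over Sparse Vectors

**Lemma B.1.** Let $1\le d\le M$, and let $Q$ be a deterministic matrix with $r$ orthonormal columns. Then
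$$\big\|\,\|Z^*Z-\Lambda\|_{[d]}\big\|_{L_q}\le Cq^6(\sqrt{Nd}+d),\qquad \big\|\,\|Q^*Z\|_{(d)}\big\|_{L_q}\le Cq^4\sqrt{r+d}.$$

*Proof.* Put $\beta=\sqrt d\max_{i,j}|Z_{ij}|$. By (5), $\|\beta\|_{L_{2q}}\le Cq\sqrt d$.

**Step 1: Nets.** Condition on $Z$, and let
$$\mathcal X=\{Za:\|a\|\le1,\ |\operatorname{supp}a|\le d\}.$$
Every $x\in\mathcal X$ has $\|x\|_\infty\le\beta$. It is also a convex combination of $0$ and the $4M$ vectors $\pm\sqrt{2d}Z_{\cdot j}$ and $\pm\mathrm i\sqrt{2d}Z_{\cdot j}$.

Sample $C4^lq$ vectors from this combination and average them, as in Maurey's argument. By Hoeffding's inequality, some such average is within $2^{-l-1}\beta$ of $x$ in the supremum norm. Hence $\mathcal X$ has a $2^{-l}\beta$-net $\mathcal X_l\subset\mathcal X$ in that norm, with $\log|\mathcal X_l|\le C4^lq^2$.

Take $\mathcal X_0=\{0\}$. We chain each $x$ through its nearest points in $\mathcal X_0,\dots,\mathcal X_q$. A link $(x',x'')$ at level $l$ satisfies $\|x'-x''\|_\infty\le3\cdot2^{-l}\beta$.

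**Step 2: Quadratic forms.** For deterministic weights $p_i\in[0,1]$, put
$$V^2=\sup_{x\in\mathcal X}\sum_ip_i|x_i|^2,\qquad F=\Big\|\sum_ip_i(Z_i^*Z_i-\mathbb EZ_i^*Z_i)\Big\|_{[d]}.$$
By (4), $V^2\le\sum_ip_i+F$.

Let $\sigma_i$ be independent signs. The increment of $\sum_i\sigma_ip_i|x_i|^2$ along a link is $CV\|x'-x''\|_\infty$-sub-Gaussian. Each level therefore contributes at most $CqV\beta$ to the conditional $L_q$ norm of the supremum. The remainder after level $q$ is at most $2V\sqrt N2^{-q}\beta$.

Symmetrization and Cauchy–Schwarz now give
$$\|F\|_{L_q}\le Cq^2\|\beta\|_{L_{2q}}\|V\|_{L_{2q}}\le Cq^3\sqrt d\,\Big(\sum_ip_i+\|F\|_{L_q}\Big)^{1/2}.$$
It follows that
$$\|F\|_{L_q}\le Cq^3\Big(d\sum_ip_i\Big)^{1/2}+Cq^6d,\qquad \|V\|_{L_{2q}}\le C\Big(\sum_ip_i\Big)^{1/2}+Cq^3\sqrt d. \tag{6}$$
Taking $p_i=1$ proves the first claim.

**Step 3: Projections.** Let $p_i$ be the squared norm of row $i$ of $Q$, so that $\sum_ip_i=r$. For a link $(x',x'')$, the function
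$$\sigma\mapsto\|Q^*\operatorname{diag}(\sigma)(x'-x'')\|$$
is convex and $\|x'-x''\|_\infty$-Lipschitz. Its mean is at most $(\sum_ip_i|x'_i-x''_i|^2)^{1/2}\le2V$.

Each level thus contributes at most $2V+Cq\beta$, and the remainder is at most $\sqrt N2^{-q}\beta$. Summing over levels and using symmetrization and (6) proves the second claim. $\square$

### B.3 High Probability Events

From now on, $Q$ is an orthonormal basis of the column space of $\Theta$. It has $r\le R$ columns. Let $\mathcal E$ be the event that
$$\|Z^*Z-\Lambda\|_{[2K]}\le Cq^6(\sqrt{NK}+K),\qquad \|Q^*Z\|_{(2K)}\le Cq^4\sqrt K,$$
and that, for all $j,j'$,
$$|(Z^*Z-\Lambda)_{jj'}|\le\Delta_1:=Cq^6\sqrt N,\qquad |\Theta_{\cdot j}^*Z_{\cdot j'}|\le Cq\|\Theta_{\cdot j}\|.$$
This event depends only on the donors. Let $\mathcal E_0$ be the event $\|z\|_\infty\le Cq$.

A random variable exceeds twice its $L_q$ norm with probability at most $2^{-q}$. By (5) and Lemma B.1 with $d=2$ and $d=2K$,
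$$\mathbb P(\mathcal E\cap\mathcal E_0)\ge1-(NT)^{-15}. \tag{7}$$

## C Gram Matrix Error

Put
$$A=Q^*\Theta,\qquad B=Q^*D=A+Q^*Z,\qquad E=\hat\Sigma-B^*B .$$
Proposition 2.1 gives
$$\|A_{S^c}\|_F=\|\Theta_{S^c}\|_F\le\sqrt N\xi,\qquad \|A_{S^c}\mathbf e\|\le2\sqrt{\lambda N}\,\xi. \tag{8}$$

**Lemma C.1.** On $\mathcal E$,
$$\|Q^*Z\|_{(2K)}\le\nu,\qquad \|B-A_S\|_{(2K)}\le\nu,\qquad \|E\|_{[2K]}\le\Delta.$$

*Proof.* The first two bounds follow from the definition of $\mathcal E$ and (8). For the third, use
$$E=(Z^*Z-\Lambda)-Z^*QQ^*Z-(\hat\Lambda-\Lambda).$$
The first two terms are controlled on $\mathcal E$, so it remains to bound $\hat\Lambda-\Lambda$.

Fix a diagonal $d$. We treat real parts, and imaginary parts are identical. Put
$$u_j=\operatorname{Re}(Z^*Z-\Lambda)_{j,j+d},\qquad u'_j=\operatorname{Re}(D^*D-\Lambda)_{j,j+d}.$$
Since $\Lambda$ is circulant, the trimmed mean of $u'$ is the real part of the entry of $\hat\Lambda-\Lambda$ on this diagonal.

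Call $j$ bad if $j\in S$ or $j+d\in S$. There are at most $2K$ bad indices. Let $u''$ equal $u'$ at bad indices and $u$ elsewhere. By $\mathcal E$, (8) and Cauchy–Schwarz,
$$\|u'-u''\|_1\le N\xi^2+Cq\sqrt{MN}\,\xi .$$
Sorting is a contraction in $\ell_1$, and $M\ge8K$. So the trimmed means of $u'$ and $u''$ differ by at most $2\|u'-u''\|_1/M$.

At most $2K$ entries of $u''$ lie outside $[-\Delta_1,\Delta_1]$, so trimming deletes all of them. All but at most $2K$ of the retained entries agree with $u$. Hence the trimmed mean of $u''$ is within $CK\Delta_1/M$ of the ordinary mean of $u$.

The circulant matrix formed from these ordinary means is the average of the simultaneous cyclic row and column shifts of $Z^*Z-\Lambda$. Its $[2K]$ norm is therefore at most $\|Z^*Z-\Lambda\|_{[2K]}$. Bounding the rest by $2K$ times its largest entry gives
$$\|\hat\Lambda-\Lambda\|_{[2K]}\le\|Z^*Z-\Lambda\|_{[2K]}+\frac{CK}M\big(K\Delta_1+N\xi^2+q\sqrt{MN}\xi\big).$$
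Since $M\ge K^{3/2}$, the last term is at most $C(\sqrt K\Delta_1+N\xi^2+q^2K)$. Taking $C_*$ large completes the proof. $\square$

## D Proofs: Imputation Analysis

We abbreviate $\ell=\ell_n$ and $\tau=\min(\tau_t,\lambda)$. The quantity to be estimated is $\theta\mathbf e=f_n(t)/\sqrt v$. We repeatedly use
$$\lambda K\lesssim\kappa,\qquad v\lambda\xi^2\lesssim k\delta^2. \tag{9}$$

### D.1 Helper Lemmas

**Lemma D.1.** If a row vector $x$ has at most $K$ nonzero entries, then for every $x'$,
$$|(H_K(x')-x)\mathbf e|\le3\sqrt\lambda\,\|x'-x\|_{(2K)}.$$

*Proof.* Let $I$ be the union of the supports of $x$ and $H_K(x')$. The vector $H_K(x')$ is a best $K$-sparse approximation of $x'_I$. Thus $\|H_K(x')-x\|\le2\|(x'-x)_I\|$. Finally, $\|\mathbf e_I\|\le\sqrt{2\lambda}$. $\square$

**Lemma D.2.** There is a deterministic vector $a^\circ$, supported on $S$, such that $\|a^\circ\|^2\le\tau$ and $\|A_S(a^\circ-\mathbf e)\|\le\sqrt\lambda\,\nu$.

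*Proof.* If $\tau_t\ge\lambda$, take $a^\circ=\mathbf e_S$.

Otherwise, take the minimizing weights in the definition of $\tau_t$. They are supported where $g=1$, so Parseval's identity gives a vector $\tilde a$ with $\|\tilde a\|^2=\tau_t$ and $A\tilde a=A\mathbf e$. Put $a^\circ=\tilde a_S$. Then $A_S(a^\circ-\mathbf e)=A_{S^c}(\mathbf e-\tilde a)$. By (8), its norm is at most $3\sqrt{\lambda N}\xi\le\sqrt\lambda\nu$. $\square$

**Reduction to the raw estimate.** On $\mathcal E_0$, Lemma D.1 and Proposition 2.1 give
$$|H_K(y)\mathbf e-\theta\mathbf e|\le3\sqrt\lambda\,(Cq\sqrt{2K}+\xi)+2\sqrt\lambda\xi\le\sqrt{\alpha\lambda(K+\xi^2)} .$$
So the interval in the output step contains $\theta\mathbf e$, and neither projection increases the error. By (7), the complement of $\mathcal E\cap\mathcal E_0$ contributes at most $4\Gamma^2(NT)^{-15}\le\delta^2$. For both algorithms, we obtain
$$\mathrm{Err}(n,t)\lesssim v\kappa+k\delta^2,\qquad \mathrm{Err}(n,t)\le v\,\mathbb E\big[\mathbf 1_{\mathcal E}|\hat\vartheta-\theta\mathbf e|^2\big]+\delta^2. \tag{10}$$

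If $\ell>1/2$, the first bound proves both theorems. Assume now that $\ell\le1/2$. Let $(p_{ni})$ be the projector onto the column space of the latent matrix. Then
$$f_n=\sum_{i\ne n}\frac{p_{ni}}{1-\ell}f_i\quad\text{on }[T],$$
and these coefficients have squared norm $\ell/(1-\ell)$. Hence there is a deterministic row vector $w$ with
$$\theta=wA,\qquad\|w\|^2\le2\ell. \tag{11}$$
In the next two subsections, we condition on donors for which $\mathcal E$ holds.

### D.2 Proof of Theorem 4.1

By Lemmas C.1 and D.2, the triple $(S,B,a^\circ)$ satisfies (1), after padding $B$ with zero rows. For the last constraint, use $\|a^\circ-\mathbf e_S\|\le2\sqrt\lambda$. The minimizer $(J,B',\hat a)$ therefore has $\|\hat a\|^2\le\tau$.

Put
$$I=S\cup J,\qquad x=\hat a-\mathbf e_I,\qquad x^\circ=a^\circ-\mathbf e_I,\qquad d=x-x^\circ=\hat a-a^\circ.$$
These vectors are supported on $I$, with $\|d\|\le2\sqrt\tau$ and $\|x\|\le3\sqrt\lambda$. Feasibility of the two triples gives
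$$\|B'x\|\le4\sqrt\lambda\nu,\qquad\|Bx^\circ\|\le4\sqrt\lambda\nu,\qquad\|(B^*B-B'^*B')_{II}\|\le2\Delta .$$
In particular, $\|B'd\|\le\|Bd\|+\sqrt{2\Delta}\|d\|$. Consequently,
$$\begin{aligned}\|Bd\|^2&=\langle Bd,Bx\rangle-\langle Bd,Bx^\circ\rangle\\&\le\|B'd\|\|B'x\|+2\Delta\|d\|\|x\|+\|Bd\|\|Bx^\circ\|\\&\le8\sqrt\lambda\nu\|Bd\|+8\nu\sqrt{2\lambda\Delta\tau}+12\Delta\sqrt{\lambda\tau}.\end{aligned}$$
Using $\tau\le\lambda$ and the definition of $\Delta$, we get
$$\|Bd\|^2\le C\big(\lambda\nu^2+\Delta\sqrt{\lambda\tau}\big)\le C\big(\lambda\nu^2+\alpha\sqrt{NK\lambda\tau}\big).$$

Next, write
$$A(\hat a-\mathbf e)=Bd-(B-A_S)d+A_S(a^\circ-\mathbf e)+A_{S^c}(\hat a-\mathbf e).$$
Each of the last three terms has norm at most $2\sqrt\lambda\nu$, by Lemma C.1, Lemma D.2 and (8) respectively.

By (11), the raw error is
$$\hat\vartheta-\theta\mathbf e=z\hat a+wA(\hat a-\mathbf e).$$
Given the donors, the second term is constant. The first is centered, with second moment at most $\tau$ by (4). The conditional mean squared error is therefore at most
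$$\tau+C\ell\big(\lambda\nu^2+\alpha\sqrt{NK\lambda\tau}\big).$$
Substituting $\nu^2=\alpha(K+N\xi^2)$ and applying (9) and (10) proves the theorem. $\square$

### D.3 Proof of Theorem 4.2

**Step 1: The selected frequencies.** On $\mathcal E$, for every $j$,
$$\tfrac12\|\Theta_{\cdot j}\|^2-C\Delta_1\le(D^*D)_{jj}-\Lambda_{00}\le\tfrac32\|\Theta_{\cdot j}\|^2+C\Delta_1 .$$
Pair each $j\in S\setminus J$ with a distinct $j'\in J\setminus S$. The choice of $J$ gives $\|\Theta_{\cdot j}\|^2\le3\|\Theta_{\cdot j'}\|^2+C\Delta_1$. Summing and using (8),
$$\|A_{S\setminus J}\|_F^2\le3N\xi^2+CK\Delta_1\le\mu.$$
With Lemma C.1, this yields
$$\|A_S-B_J\|\le\sqrt\mu+\nu\le2\sqrt\mu. \tag{12}$$

**Step 2: The truncated inverse.** We have $B_J^*B_J=\hat\Sigma_{JJ}-E_{JJ}$ and $\|E_{JJ}\|\le\mu/2$. Weyl's inequality gives $\operatorname{rank}\Pi\le R$. The same identity and $\|P\|\le1/\mu$ give
$$\|B_JP\|^2\le2/\mu,\quad\|PB_J^*B_J\|\le2,\quad0\preceq B_JPB_J^*\preceq2I,\quad\|B_J(I-\Pi)\|^2\le2\mu .$$
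Also,
$$(I-B_JPB_J^*)B_J=B_J(I-\Pi)+B_JPE_{JJ}.$$
Combining these facts with (12), we obtain
$$\|PB_J^*A_S\|\le5,\qquad\|(I-B_JPB_J^*)A_S\|\le5\sqrt\mu. \tag{13}$$

**Step 3: Thresholding.** Put $b=yP$ and $u=bB_J^*$. By (11), $y=wB-wQ^*Z+z$. Step 2 and Lemma C.1 therefore give
$$\|u\|+\sqrt\mu\,\|b\|\le C\big(\|w\|+\|z\Pi\|/\sqrt\mu\big). \tag{14}$$
Moreover,
$$yP\hat\Sigma=uA_S+u(B-A_S)+bE.$$
Since $b$ is supported on $J$, we have $\|bE\|_{(2K)}\le\sqrt2\|bE\|_{(K)}\le\sqrt2\Delta\|b\|$. Lemma D.1 now gives
$$|\hat\vartheta-uA_S\mathbf e|\le C\sqrt\lambda\,(\nu\|u\|+\Delta\|b\|). \tag{15}$$

**Step 4: Comparison with the target.** By Proposition 2.1 and Lemma D.2,
$$|uA_S\mathbf e-\theta\mathbf e|\le|(u-w)A_Sa^\circ|+\sqrt\lambda\nu\|u-w\|+2\sqrt\lambda\xi. \tag{16}$$
We expand
$$u-w=-w(I-B_JPB_J^*)-w(Q^*Z)_JPB_J^*+zPB_J^*.$$
Let $a'=PB_J^*A_Sa^\circ$. By (13) and $\nu\le\sqrt\mu$,
$$|(u-w)A_Sa^\circ|\le10\|w\|\sqrt{\mu\tau}+|za'|,\qquad\|a'\|\le5\sqrt\tau. \tag{17}$$

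Both $a'$ and $\Pi$ depend only on the donors. By (4), conditionally on the donors, $\mathbb E|za'|^2\le25\tau$ and $\mathbb E\|z\Pi\|^2\le R$. By (14)–(17), the conditional mean squared error is at most
$$C\Big[\tau+\ell\mu\tau+\lambda\xi^2+\lambda\Big(\nu^2+\frac{\Delta^2}\mu\Big)\Big(\ell+\frac R\mu\Big)\Big]. \tag{18}$$

**Step 5: Simplification.** The definitions of the thresholds give
$$\nu^2+\frac{\Delta^2}\mu\le3\alpha(K+\sqrt N+N\xi^2)\le\mu\Big(\frac1K+\frac1{\sqrt N}\Big).$$
Use the first bound for the term containing $\ell$ and the second for the term containing $R/\mu$. Then (18) is at most $C\alpha$ times
$$\tau+\frac RM+\ell\lambda K+K\sqrt N\Big(\ell\tau+\frac\ell M+\frac R{NM}\Big)+\lambda\xi^2(1+N\ell+N\ell M\tau).$$
The first parenthesis is at most $C\bar\ell_n\bar\tau_t$. The second is at most $C(N\bar\ell_n)(m\bar\tau_t)$. Equations (9) and (10) complete the proof. $\square$

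### D.4 Proof of Corollary 4.1

(i) On $\mathcal E\cap\mathcal E_0$, the preceding error bounds involve $z$ only through $z\hat a$, $za'$ and $\|z\Pi\|$. The last is determined by the products of $z$ with at most $R$ orthonormal vectors supported on $J$.

Each of these forms is $za$ for a $K$-sparse vector $a$ determined by the donors. If $\rho m\ge k$, then (5) gives $|za|\le Cq^2\|a\|$ with conditional probability at least $1-2^{-q}$. Use this in place of (4). A union bound over the forms and the entries, together with (7), proves the claim.

(ii) Partition $[T]$ into $O(\log T)$ intervals, each contained in $[t-m_t,t+m_t]$ for every one of its points $t$. Lengths growing geometrically from the two ends achieve this.

On each interval, $\tau_t$ is at most the leverage score computed using that interval alone, and those scores sum to at most $R$. Summing over interior times therefore gives
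$$\sum_t\bar\tau_t\lesssim R,\qquad\sum_tk^2/m_t\lesssim k^2,\qquad\sum_tm_t\bar\tau_t\lesssim RT.$$
Also, $\sum_n\bar\ell_n\le2R$. There are at most $C(K^{3/2}+1/\rho)$ non-interior times, and the squared error there is at most $\Gamma^2$. Averaging Theorem 4.2 proves the claim. $\square$

## E Proofs: Lower Bound

### E.1 Proof of Theorem 4.3

We use panels of the form $f_i(t+s)=u_iW(s)$. Sums and inner products in $s$ run over the $T$ values with $t+s\in[T]$.

Suppose that $|u_i|\le1$, and that $W$ is a combination of at most $R\lfloor G/2\rfloor$ cosines whose absolute coefficients sum to at most $1$. A cosine has Hankel rank at most two, so distributing the cosines among the $R$ factors places the panel in the model. Note that $R\lfloor G/2\rfloor\ge\max(1,k/3)$. For the panels below,
$$\ell_n=\frac{u_n^2}{\|u\|^2},\qquad\tau_t=\frac{W(0)^2}{\sum_{|s|\le m}W(s)^2}.$$

**Step 1: An unknown loading.** Let $p=\max(1,\lfloor m\tau/3\rfloor)$, so that $m\tau/6\le p\le m\tau$. Let $W$ be the indicator of the multiples of $p$, which is an average of $p$ cosines.

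Take $u_i=1$ for $i\ne n$. Let $u_n$ be either $0$ or $\min(1,\tau/\rho)^{1/2}$. In both panels, $\ell_n\le1/N$ and $\tau_t\le p/m\le\tau$. Their Kullback–Leibler divergence is at most $\tau(T/p+1)/2\le C$. The two-point method gives the lower bound $c\min(1,\tau/\rho)$.

This proves (2) if $\tau>\rho$. It also proves (2) if $k<12$, since then $\kappa\le144\tau$. We may therefore assume $\tau\le\rho$ and $k\ge12$. It remains to prove a lower bound of order
$$\min\big\{1,\ \kappa/\rho,\ \ell(\kappa+\sqrt{N\tau\kappa})/\rho\big\}. \tag{19}$$

**Step 2: A hidden peak.** Let $H$ be the number of even values of $s$, so that $T/3\le H\le T$. Now put $p=\lfloor k/12\rfloor$. Draw $j_1,\dots,j_p$ independently and uniformly from $\mathbb Z_H$, and define
$$h(s)=\mathbf 1\{s\text{ even}\}\,\frac1p\sum_{a=1}^p\cos(\pi j_as/H).$$
Then $h(0)=1$ and $|h|\le1$. For even $s\ne0$, the summands are independent and centered. Hence $\mathbb E\sum_sh(s)^4\le1+3H/p^2$.

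Condition this prior on two events: the $2p$ residues $\pm j_a$ are distinct, and $\sum_sh(s)^4\le2(1+3H/p^2)$. The first fails with probability at most $2p^2/H\le1/24$, and the second with probability at most $1/2$. Their intersection thus has probability at least $1/3$.

Let $h,h'$ be independent draws from the conditioned prior. Let $O\le p$ count the frequencies of $h'$ that lie in $\{\pm j_1,\dots,\pm j_p\}$. Orthogonality and Cauchy–Schwarz give
$$\langle h,h'\rangle=\frac{HO}{2p^2}\le\frac{CO}\kappa,\qquad\sum_sh(s)^2h'(s)^2\le\frac C\kappa. \tag{20}$$
Without the conditioning of $h'$, the variable $O$ would be binomial with parameters $p$ and $2p/H$. Therefore
$$\mathbb E\exp(O)\le3\exp(4p^2/H)\le4. \tag{21}$$

**Step 3: The two hypotheses.** For a small absolute constant $c_0\le1/4$, put
$$\beta^2=c_0\min\Big\{1,\frac{\kappa+\sqrt{N\tau\kappa}}{\rho N}\Big\},\qquad\beta_0^2=\min\Big\{c_0,\frac{c_0\kappa}\rho,\ell(N-1)\beta^2\Big\}.$$
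Since $\ell(N-1)\ge1/2$, the number $\beta_0^2$ is at least $c_0/2$ times (19).

Under both hypotheses, $u_n=\beta_0$, and the other $u_i$ are independent and uniform on $\{\pm\beta\}$. Let
$$W_0(s)=(m\tau)^{-1/2}\mathbf 1\{s\text{ odd}\}.$$
Under the null, $W=W_0$. Under the alternative, $W=W_0+h$, with $h$ drawn from the conditioned prior.

The function $W/2$ uses at most $2p+2\le k/3$ cosines, with absolute coefficients summing to at most $1$. Also $|2u_i|\le1$. The definitions give $\ell_n\le\ell$, and $\tau_t\le\tau$ because the window contains at least $m$ odd values of $s$. Hence all these panels lie in $\mathcal C(\ell,\tau)$. The target $f_n(t)$ is $0$ under the null and $\beta_0$ under the alternative.

**Step 4: One row.** Consider a donor with loading $\sigma\beta$. Its data at odd times have the same law under both hypotheses. Let $\omega$ be the mean square of the posterior mean of $\sigma$ given those data.

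Given the observation pattern, that posterior mean is $\tanh\zeta$, where $\zeta\sim\mathcal N(\sigma a,a)$ and $a$ is $\beta^2/(m\tau)$ times the number of observed odd times. Since $\mathbb E\tanh^2\zeta\le\min(1,a+a^2)\le2a$, we have
$$\omega\le C\rho\beta^2/\tau .$$

Let $\mathcal L_h$ be the likelihood ratio of this row, for a fixed $h$, against the null. It is the posterior average over $\sigma$ of
$$\prod_{s\text{ even, observed}}\exp\big(\sigma\beta h(s)X(t+s)-\beta^2h(s)^2/2\big).$$
Under the null, the even-time data are pure noise and are independent of the odd-time data. Therefore
$$\mathbb E_0\mathcal L_h\mathcal L_{h'}=\mathbb E_\varsigma\prod_s\Big(1-\rho+\rho\exp\big(\varsigma\beta^2h(s)h'(s)\big)\Big).$$
Here $\varsigma$ is the product of two conditionally independent posterior signs, so $\mathbb E\varsigma=\omega$.

Put $x=\rho\beta^2\langle h,h'\rangle\ge0$. Use $\exp(u)\le1+u+u^2$ for $|u|\le1$, followed by (20) and Hoeffding's lemma. This gives
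$$\log\mathbb E_0\mathcal L_h\mathcal L_{h'}\le\min(x,\ \omega x+x^2/2)+C\rho\beta^4/\kappa. \tag{22}$$
For the target row, the same calculation applies with $\varsigma=1$. It gives the bound $C\rho\beta_0^2(O+\beta_0^2)/\kappa\le Cc_0(O+1)$.

**Step 5: All rows.** Suppose first that $N\tau\le\kappa$. Then $\rho\beta^2\le2c_0\kappa/N$, so $Nx\le Cc_0O$ and $N\rho\beta^4/\kappa\le2c_0$.

Suppose next that $N\tau>\kappa$. Then $\rho^2\beta^4\le4c_0^2\tau\kappa/N$. Using $\tau O\le\tau k\le\kappa$ and $\tau\le\rho$, we obtain
$$N\omega x\le Cc_0^2O,\qquad Nx^2\le Cc_0^2\frac{\tau O^2}\kappa\le Cc_0^2O,\qquad\frac{N\rho\beta^4}\kappa\le4c_0^2 .$$

In both cases, for small $c_0$, the sum of (22) over the donors and the contribution of the target row is at most $O+1$. The rows are independent given $h$. By (21), the likelihood ratio $\mathcal L$ of the full mixture satisfies
$$\mathbb E_0\mathcal L^2\le\mathbb E\exp(O+1)\le11.$$

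Every event $\mathcal A$ therefore has $\mathbb P_1(\mathcal A)\le\sqrt{11\,\mathbb P_0(\mathcal A)}$, which implies $\mathbb P_0(\mathcal A)+\mathbb P_1(\mathcal A^c)\ge1/44$. Taking $\mathcal A=\{\hat f_n(t)\ge\beta_0/2\}$ shows that every estimator has worst-case risk at least $c\beta_0^2$. This proves (19), and hence the theorem. $\square$

### E.2 Proof of Corollary 4.2

Both algorithms have squared error at most $9$ on $\mathcal C(\ell,\tau)$. If $\rho m<1$, the minimum in (2) equals $1$, and the claim follows.

Otherwise $t$ is interior. Here $v=4/\rho$ and $\delta=2/(NT)$, so the terms containing $\delta$ in Theorems 4.1 and 4.2 are dominated by the others. Theorem 4.1 then matches (2).

If $\tau\ge R/m$, then $\bar\ell_n\le2\ell$ and $\bar\tau_t\le2\tau$. The claim for the spectral algorithm follows from Theorem 4.2 and the identity $\tau k\sqrt N=\sqrt{m\tau}\,\sqrt{N\tau\kappa}$. $\square$
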